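# On the Local Optima of Tsetlin Machines for Noise-Free Boolean Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tsetlin Machine (TM) learns conjunctive clauses with teams of finite automata, and it was introduced as a learner without local optima. Earlier studies prove convergence over an infinite horizon, which leaves room for wrong states that persist for a time exponential in the memory depth $N$. This article determines which noise-free data sets produce such states in the positive-polarity TM however many clauses are added. If a positive sample lies in a proper subcube spanned by negative samples, then for some sampling distribution a TM with $m$ clauses needs $e^{\Omega(N)}/m$ steps in the worst case. Otherwise, polynomially many clauses give convergence in $O(N^2)$ expected steps from every state. Among fully specified operators, the polynomial case consists exactly of OR, NOT-ALL-EQUAL and the 2-bit AND. Local optima also occur under uniform sampling and with both clause polarities.

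## 1 Introduction

The Tsetlin Machine (TM) [1] describes a class by conjunctive clauses. For each clause and literal, a Tsetlin Automaton (TA) [2] with $2N$ states decides whether the literal is present. The clauses vote, and a target $T$ on the vote is meant to direct spare clauses towards sub-patterns that are still missing.

The TM yields readable rules, and its training needs only counters. A further advantage was claimed in [1] on the basis of an equilibrium analysis, namely learning "without local optima". For neural networks, bad local minima have long been known [3].

Rigorous study of TM training began with the 1-bit operators [4] and XOR [5]. Jiao, Zhang and Granmo [6] then treated AND and OR. Their analysis of OR rests on two observations. One clause may represent several sub-patterns jointly. Moreover, once $T$ blocks every positive sub-pattern, Type II feedback alone completes the training. More recently, noise, irrelevant variables and $k$-bit settings were treated in [7], and a modified rule was shown to learn conjunctions in [8].

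These results concern an infinite horizon, so they do not decide whether the TM has local optima. A machine may converge almost surely and still spend $e^{\Omega(N)}$ steps in a set of wrong states. We call such a set a *local optimum*. This notion concerns the training dynamics, and we make no claim about the Nash equilibria studied in [1].

**Paper Contributions.** We give a necessary and sufficient condition on a noise-free data set for polynomially many clauses to remove all local optima, under every sampling distribution (Theorems 1 and 2). We then list all operators that satisfy it (Theorem 3). Every nonconstant operator on at most two bits is on the list, but almost no larger one is. Even $x_1\vee(x_2\wedge x_3)$ has a local optimum under uniform sampling (Theorem 4), and negative-polarity clauses do not eliminate local optima (Theorem 5).

Both directions build on the observations of [6]. For the upper bound, we construct joint representations that Type II feedback cannot damage, and let blocking end the training. For the lower bound, we show that Type II feedback can instead hold every clause on literals that are useless for the missing sub-pattern. The probabilistic tools are classical [9]–[12].

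**Paper Organization.** Section 2 fixes the model. Sections 3 and 4 prove the two sides of the dichotomy. Section 5 classifies the operators and returns to AND, OR and XOR. Section 6 concludes.

## 2 Short Review of the TM

### 2.1 Clauses and Votes

A data set $S\subseteq\{0,1\}^n$ is the disjoint union of nonempty sets $S^+$ and $S^-$ of positive and negative samples. Samples are drawn independently from a distribution $P$ with support $S$.

The TA of literal $\ell$ in clause $j\in\{1,\dots,m\}$ has a *height* $h_j(\ell)\in\{1-N,\dots,N\}$, and it includes $\ell$ when $h_j(\ell)\ge1$. The clause $C_j$ is the conjunction of its included literals, and an empty clause has value 1 during training. The vote is $v(x)=\sum_jC_j(x)$, and $\bar v$ is the vote clipped to $[-T,T]$. As in [6], all clauses have positive polarity, except in Section 5.3.

Throughout, $N\ge2$, $T$ is a positive integer, and $s>1$. In the *standard initialization*, the heights are independent and uniform on $\{0,1\}$.

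### 2.2 The Training Process

If the drawn sample $x$ is positive, each clause is selected independently with probability $u_1=(T-\bar v(x))/2T$. A selected clause receives Type I feedback:

$$h_j(\ell)\leftarrow h_j(\ell)+C_j(x)\ell(x)-B_{j,\ell},\tag{1}$$

where the $B_{j,\ell}$ are fresh independent Bernoulli$(1/s)$ variables. If $x$ is negative, the selection probability is $u_2=(T+\bar v(x))/2T$, and a selected clause receives Type II feedback:

$$h_j(\ell)\leftarrow h_j(\ell)+C_j(x)\bigl(1-\ell(x)\bigr).\tag{2}$$

Heights are then clipped to their range. Eqs. (1) and (2) restate the feedback tables of [6].

A positive sample is *blocked* if $v(x)\ge T$. A step that draws an unblocked positive sample is *active*. A state is *solved* if all positive samples are blocked and $v=0$ on $S^-$. Solved states are absorbing. We write $H$ for the expected time to reach one, maximized over the initial state.

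### 2.3 Enclosed Samples

The *span* of a nonempty set of points is the smallest subcube containing it. A point $x$ lies in the span of $Z$ exactly when every literal true at $x$ is true at some point of $Z$.

**Definition 1.** A positive sample is *enclosed* if it lies in the span of some set of negative samples, and that span is not the whole cube.

For example, the negative samples $110$ and $101$ enclose a positive sample $111$. For a literal $a$, put

$$Z(a)=\{z\in S^-:a(z)=0\}.$$

Some literal is false throughout any proper subcube. Hence a positive sample is enclosed if and only if it lies in the span of some nonempty $Z(a)$. The condition can thus be tested in polynomial time.

## 3 Convergence Analysis for Data without Enclosed Samples

### 3.1 Joint Representation by Dominating Sets

Call a set $D$ of literals *dominating* if every literal $a$ has a partner $b(a)\in D$ with $Z(a)\subseteq Z(b(a))$.

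Suppose that no sample is enclosed. Then the literals true at any positive sample $x$ form a dominating set. Indeed, if $Z(a)$ is empty, any partner will do. Otherwise $x$ is outside the span of $Z(a)$, so some literal is true at $x$ and false throughout $Z(a)$.

Let $D_1,\dots,D_k$ be a smallest family of dominating sets such that each positive sample satisfies all literals of some $D_i$. Then $k\le|S^+|$, and joint representation can make $k$ much smaller. For the 2-bit OR, the sets $\{x_1\}$ and $\{x_2\}$ suffice.

Given a clause $j$, a dominating set $D$ and a literal $a\notin D$, define

$$\varphi_j(a)=h_j(a)-\min\{h_j(b(a)),1\}.$$

Clause $j$ is a *guard* for $D$ if $\varphi_j(a)\le0$ for all $a\notin D$.

**Type II feedback never increases $\varphi_j(a)$.** It lowers no height, so suppose that it raises $a$ on a sample $z$. Then $C_j(z)=1$ and $a(z)=0$. The partner $b(a)$ is also false at $z$, so it must be excluded, and it is raised as well. Both terms of $\varphi_j(a)$ therefore increase by one.

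### 3.2 The Time to Convergence

**Theorem 1.** *Suppose that no positive sample is enclosed. For all $P$, $s$ and $T$, there is a constant $K$, independent of $m$ and $N$, such that*

*(a) $H\le KN^{2nk+2}$ if $T=1$ and $m\ge k$;*

*(b) $H\le KN^2$ if $m\ge KN^{2n+2}$.*

**Proof:** We show that (1) it suffices to count active steps, (2) $kT$ guards end the active steps with constant probability, (3) a single clause becomes a guard with inverse polynomial probability, and (4) enough clauses become guards at the same time. No constant below depends on $m$ or $N$.

(1) Let $\Lambda$ be the total number of active steps. In an unsolved state, some positive sample is unblocked or some negative sample has a vote. A step of the first kind is active with probability at least $\min_xP(x)$. The expected number of such steps is therefore $O(\mathbb E\Lambda)$.

For the second kind, fix $z\in S^-$ and put

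$$d_j=\Bigl(1-\max_{\ell:\,\ell(z)=0}h_j(\ell)\Bigr)^+.$$

Then $C_j(z)=1$ exactly when $d_j\ge1$. Let $\Psi\in[0,TN]$ be the sum of the $T$ largest $d_j$. It grows by at most $T$ in an active step and never grows otherwise.

Suppose that $z$ is drawn while $v(z)\ge1$. If $v(z)\ge T$, then $u_2=1$ and all positive $d_j$ decrease. If $v(z)<T$, all positive $d_j$ occur in $\Psi$, and each decreases with probability at least $1/2$. In both cases $\Psi$ decreases with probability at least $1/2$. So the expected number of steps with $v(z)\ge1$ is at most $2T(N+\mathbb E\Lambda)/P(z)$. Summing over $z$, the expected training time is

$$O(N+\mathbb E\Lambda).\tag{3}$$

(2) Suppose that there are $kT$ distinct clauses consisting of $T$ guards for each $D_i$. Consider the next active step, whose sample $x$ satisfies some $D_i$. As $v(x)<T$, one of the guards $j$ for $D_i$ is false at $x$. It includes a literal $a$ that is false at $x$, so $a\notin D_i$. The guard condition forces $h_j(a)=1$ and $\varphi_j(a)=0$.

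With probability at least

$$c_0=(2T)^{-1}2^{-kT}s^{-1}(1-1/s)^{2n},$$

clause $j$ is the only selected guard and $a$ is its only literal to move. Then $\varphi_j(a)$ becomes $-1$.

While all active steps have this form, no $\varphi$ of a guard increases, so no pair $(j,a)$ occurs twice. With probability at least $c_0^{2nkT}$, there are consequently at most $2nkT$ further active steps.

(3) Start from any state, let $L=4TN^2$, and divide the clauses as evenly as possible among $D_1,\dots,D_k$. Generate the $t$-th active step from independent variables $U_{j,t}$, uniform on $[0,1]$, and Bernoulli variables $B_{j,t,\ell}$. Clause $j$ is selected if $U_{j,t}$ is at most the current value of $u_1$.

Fix a *deterministic* sequence $\omega\in\{\frac1{2T},\frac2{2T},\dots,\frac12\}^L$. For a clause $j$ assigned to $D$ and a literal $a\notin D$, consider the Lindley recursion [9]

$$X_0=2N,\qquad X_t=\Bigl(X_{t-1}+\mathbf 1[U_{j,t}\le\omega_t]\,(B_{j,t,b(a)}-B_{j,t,a})\Bigr)^+.$$

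Call $j$ *lucky for $\omega$* if $X_L=0$ for every $a\notin D$. For fixed $\omega$, these events are independent across clauses.

The number $\nu$ of indices with $U_{j,t}\le\omega_t$ has mean at least $2N^2$. By Chernoff's bound, $\nu\ge N^2$ with probability at least $1/2$. Condition on such values of the $U_{j,t}$. Reading the $\nu$ increments backwards gives a lazy symmetric walk $\Sigma_1,\dots,\Sigma_\nu$, and $X_L=0$ exactly when

$$\max_i\Sigma_i\le0\qquad\text{and}\qquad\Sigma_\nu\le-2N.$$

By reflection, the first event has probability $\Pr(\Sigma_\nu\in\{0,1\})=\Omega(1/N)$, because $\nu\le L$. The second has probability at least $\Pr(\Sigma_\nu\le-2\sqrt\nu)$. This is positive for every $\nu\ge4$ and has a positive limit, so it is $\Omega(1)$.

All these events, over all $a\notin D$, are increasing in the independent variables $B_{j,t,a}$ for $a\notin D$ and $-B_{j,t,b}$ for $b\in D$. By Harris's inequality [10], the probability of their intersection is at least the product of their probabilities. Each clause is therefore lucky with probability at least $\pi=cN^{-2n}$, for a constant $c>0$.

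(4) Suppose that $L$ active steps occur, and let $\omega$ be their actual selection probabilities. Call a clause *spoiled* if it is true on the drawn sample in one of these steps. By the blocking rule, at most $(T-1)L$ clauses are spoiled.

For an unspoiled clause, $\varphi_j(a)\le X_t$ after the $t$-th active step. This holds initially, and Type II feedback preserves it. In Eq. (1), if $a$ is above the lowest height, then $\varphi_j(a)$ increases by at most $B_{j,t,b(a)}-B_{j,t,a}$. If $a$ is at the lowest height, it stays there, and $\varphi_j(a)\le0$ afterwards. Hence a lucky, unspoiled clause is a guard after the $L$-th active step.

For (a), there is only one sequence $\omega$ and no clause is spoiled. With probability at least $\pi^k$, every $D_i$ has a lucky clause.

For (b), let $\mu=\pi\lfloor m/k\rfloor$. Apply Chernoff's bound and a union bound over the $T^L$ sequences. Except with probability $kT^Le^{-\mu/8}$, every $D_i$ has at least $\mu/2$ lucky clauses for *every* $\omega$. For large $K$, this exceptional probability is at most $1/2$, and $\mu/2\ge TL$. At least $L\ge T$ lucky clauses for each $D_i$ are then unspoiled.

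Combine this with (2). From any state, at most $L+2nkT$ further active steps occur with probability $\Omega(\pi^k)$ in case (a), and $\Omega(1)$ in case (b). Restarting after each failure gives $\mathbb E\Lambda=O(N^{2nk+2})$ and $\mathbb E\Lambda=O(N^2)$, respectively. Eq. (3) completes the proof. ∎

## 4 Convergence Analysis for Data with an Enclosed Sample

Suppose that a literal $a$ is false on a set of samples containing both labels. While a clause includes $a$, Type I feedback on this set lowers all its literals at the same rate. When $a$ is dropped, every negative sample of the set helps to restore it, whereas only some of them help a useful literal. The useful literals thus fall behind. We now prove this with constants independent of $m$.

### 4.1 A Drift Estimate

The following is a standard exponential drift bound, in the manner of Hajek [11].

**Lemma 1.** *Let $G_t$ be an adapted process with $|G_{t+1}-G_t|\le3$ and deterministic $G_0$, and let $\sigma$ be a stopping time. Let $0<\theta\le1/9$. Suppose that the conditional mean of $G_{t+1}-G_t$ is at most $-9\theta$ whenever $t<\sigma$ and $G_t>-g$. Then*

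$$\Pr(\sigma\le t,\ G_\sigma\ge0)\le e^{\theta G_0}+te^{\theta(3-g)}.$$

**Proof:** We have $e^y\le1+y+y^2$ for $|y|\le1$. So $e^{\theta G}$ does not increase in conditional mean when the drift condition applies. In any other step before $\sigma$, its next value is at most $e^{\theta(3-g)}$. Sum over the steps of the stopped process and apply Markov's inequality. ∎

### 4.2 Directions of the Transitions in a Trap

Let $F\subseteq S$ contain both labels, and let $Q=P(\cdot\mid F)$. Let $A$ be the set of literals that are false throughout $F$, and assume that $A\neq\emptyset$. Let $R$ consist of the literals outside $A$ that are false somewhere on $S$. The remaining literals are true on all of $S$ and do not affect training. Assume that

$$Q(S^+,\ \ell=1)\le Q(S^-,\ \ell=1)\qquad\text{for all }\ell\in R.\tag{4}$$

Define

$$\delta=\min_{x\in F}Q(x),\quad\varepsilon=\frac{\delta}{2T},\quad\rho=\frac{\varepsilon Q(S^+)}{4Ts},\quad\gamma=\rho\,Q(S^-),\quad\theta=\frac{\gamma P(F)}{18}.$$

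Let $\sigma$ be the first time that some clause includes a literal of $R$. Before $\sigma$, every clause is constant on $F$. The TM then gives all samples of $F$ the same vote, in training and in testing.

**Lemma 2.** *In addition to Eq. (4), assume one of the following:*

*(i) $P(F)\ge1-\gamma/8$;*

*(ii) $A=\{a\}$, $m\ge T$, and every sample outside $F$ is positive and satisfies $a$.*

*Suppose that initially every clause includes a literal of $A$, and all literals of $R$ have height at most $-r\le0$. Then*

$$\Pr(\sigma\le t)\le m|R|\left(e^{-\theta r}+te^{\theta(4-\varepsilon N/2)}\right).\tag{5}$$

**Proof:** Put $d_j=(1-\max_{a\in A}h_j(a))^+$ and $d^*=\max_jd_j$. Before $\sigma$, clause $j$ is true on $F$ exactly when $d_j\ge1$. Write $v$ for the common vote on $F$. Fix $j$ and $\ell\in R$, and let

$$G=h_j(\ell)+(1-\varepsilon)d_j+\rho d^*.$$

Then $G_0\le-r$, each step changes $G$ by at most 3, and $G\ge1$ if clause $j$ includes $\ell$.

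If $h_j(\ell)=1-N$, then $G\le1-(\varepsilon-\rho)N\le1-\varepsilon N/2$. We take $g=\varepsilon N/2-1$ in Lemma 1, and may therefore ignore the clipping of $h_j(\ell)$.

First condition on the sample being in $F$. Denote the two sides of Eq. (4) by $q^+\le q^-$. Since $\ell$ is true somewhere on $F$, we have $q^-\ge\delta$. Type I feedback raises $d_j$ with probability at most $1/s$, and Type II feedback lowers a positive $d_j$. The mean change of $h_j(\ell)+(1-\varepsilon)d_j$ is thus at most

$$-\frac{u_1\varepsilon Q(S^+)}{s}+\mathbf 1[d_j\ge1]\left(u_1q^+-u_2q^-+u_2\varepsilon Q(S^-)\right).\tag{6}$$

If $d_j\ge1$, then $v\ge1$, so $u_2-u_1\ge1/T$. The last bracket is then at most $-\delta/T+\varepsilon<0$. There are two cases.

**Case 1: $v<T$.** Here $u_1\ge1/2T$, so Eq. (6) is at most $-2\rho$. As $d^*$ grows by at most one, the drift of $G$ is at most $-\rho\le-\gamma$.

**Case 2: $v\ge T$.** Here $u_1=0$ and $u_2=1$. Every negative sample of $F$ lowers all positive $d_j$, and hence lowers $d^*$. The drift of $G$ is at most $-\rho Q(S^-)=-\gamma$.

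It remains to account for samples outside $F$. Under (i), the total drift is at most $-7\gamma/8+3\gamma/8=-\gamma/2$. Under (ii), all $m$ clauses jointly represent these samples, so they are blocked and the drift is at most $-\gamma P(F)$. Both bounds are at most $-9\theta$. Lemma 1 and a union bound over $(j,\ell)$ give Eq. (5). ∎

### 4.3 The Time to Convergence

We say that training *stalls on $F$* if there is a constant $c>0$, independent of $m$ and $N$, with two properties:

- $H\ge ce^{cN}/m$.
- For each $m$, there are $c_m>0$ and $t_m$ such that the following holds for all large $N$. From the standard initialization, with probability at least $c_m$, all samples of $F$ have equal votes at every time from $t_m$ to $e^{cN}$.

**Lemma 3.** *Under Eq. (4) and either (i) or (ii), training stalls on $F$.*

**Proof:** With $r=N-1$, Eq. (5) gives $\Pr(\sigma\le t)=O(m(t+1)e^{-\theta\varepsilon N/2})$. No state before $\sigma$ is solved, and $\sigma\ge1$. The first property follows.

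For the second, choose $r$ with $m|R|e^{-\theta r}\le1/4$. For $N>r$, the following sequence has a positive probability that does not depend on $N$.

1. All heights start at 0.
2. A negative sample of $F$ is drawn and all clauses are selected, so they all include $A$.
3. A positive sample of $F$ is drawn $r+1$ times. Each time, all clauses are selected, and $B_{j,\ell}=1$ exactly for $\ell\in R$.

Lemma 2 applies to the resulting state. For large $N$, it gives $\Pr(\sigma\le e^{\theta\varepsilon N/4})\le1/2$. ∎

**Theorem 2.** *Suppose that some positive sample is enclosed. For all $s$ and $T$, there is a distribution $P$ with support $S$, independent of $m$ and $N$, under which training stalls on a set containing both labels.*

**Proof:** Let $x\in S^+$ lie in the span of $Z(a)$. Take $F=Z(a)\cup\{x\}$, and let $Q$ be uniform on $F$. Then $a\in A$. Every literal true at $x$ is true somewhere on $Z(a)$, so Eq. (4) holds. Since $\gamma$ depends only on $Q$, $s$ and $T$, we may spread a total mass of $\gamma/8$ over $S\setminus F$ if that set is nonempty. Condition (i) holds, and Lemma 3 applies. ∎

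Theorems 1 and 2 give the dichotomy. For any $s$ and $T$, polynomially many clauses achieve a polynomial training time under every $P$ **if and only if** no positive sample is enclosed. For $T=1$, the same equivalence holds with a fixed number of clauses.

## 5 Consequences for the Boolean Operators

### 5.1 Classification of the Operators

**Theorem 3.** *Let $S=\{0,1\}^n$ be labelled by a nonconstant operator $f$. No positive sample is enclosed if and only if one of the following holds:*

1. *$f$ is an OR of one or more literals;*
2. *$f$ is false on exactly two antipodal points (NOT-ALL-EQUAL, up to negating inputs);*
3. *$n=2$ and $f$ is an AND of two literals.*

**Proof:** The condition says that every proper subcube spanned by negative samples lies in $S^-$. This holds if $S^-$ is a subcube, which is the first case. It holds for an antipodal pair, since only its singletons span proper subcubes. It always holds for $n\le2$, where the list contains every nonconstant operator.

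Conversely, let $n\ge3$ and assume the condition. Suppose that $S^-$ is neither a subcube nor an antipodal pair. Then it contains two distinct points that are not antipodal, and hence their span. Let $\Gamma\subseteq S^-$ be a subcube of largest dimension, so that $1\le\dim\Gamma<n$.

Take $z\in S^-\setminus\Gamma$ and its nearest point $w\in\Gamma$. They agree in the free coordinates of $\Gamma$, so their span is proper and lies in $S^-$. It contains a neighbour $w'\notin\Gamma$ of $w$. If $\dim\Gamma\le n-2$, then $\Gamma\cup\{w'\}$ spans a larger proper subcube, contradicting maximality.

After permuting and negating inputs, we thus have $\Gamma=\{x_1=0\}$ and $w'=10\cdots0$. For each $i\ge2$, the points of $\Gamma\cup\{w'\}$ with $x_i=0$ span $\{x_i=0\}$. So every point other than $11\cdots1$ is negative. That point lies in the span of $011\cdots1$ and $101\cdots1$, which is proper because $n\ge3$. It is therefore negative too, and $f$ is constant, a contradiction. ∎

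In particular, Theorem 2 applies to AND, parity and majority on three or more bits. It also applies to the 2-bit AND and XOR once a single irrelevant input is added.

### 5.2 The AND and the OR Operators Revisited

Local optima do not require a skewed distribution, and they need not be unlikely.

**Theorem 4.** *Let $P$ be uniform on the data set.*

*(a) For $x_1\vee(x_2\wedge x_3)$ on three bits, training stalls on $\{x_1=0\}$, for all $s$, $T$ and $m\ge T$.*

*(b) Append $w$ inputs that are always 0 to the 2-bit AND. Fix $m$, $s$, $T$ and $\eta>0$. There is $c>0$ such that the following holds for all large $w$ and $N$. From the standard initialization, with probability at least $1-\eta$, the four samples have equal votes throughout the first $e^{cN}$ steps.*

*(c) For the 2-bit OR with fixed $s>5$ and fixed $2T\le m\le3T-3$, we have $H\ge e^{\Omega(N)}$.*

**Proof:** (a) Take $F=\{x_1=0\}$, so $A=\{x_1\}$. The only positive sample of $F$ is $011$. Each literal true there is true at $001$ or $010$. Eq. (4) and condition (ii) hold, and Lemma 3 applies.

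(b) Take $F=S$. Then $A$ consists of the appended inputs, and $R=\{x_1,\neg x_1,x_2,\neg x_2\}$. Eq. (4) and condition (i) hold, with constants independent of $w$. Choose $r$ with $4me^{-\theta r}\le\eta/4$.

While every clause includes a literal of $A$, no height rises, and each TA receives a decrement with probability $1/(8s)$ per step. Choose $t_0$ so that, under these dynamics, all $4m$ TAs of $R$ receive $r+1$ decrements within $t_0$ steps with probability at least $1-\eta/4$.

Draw the variables $B_{j,\ell}$ in every step, whether or not they are used. Each TA of $A$ independently starts at height 1 and draws only zeros for $t_0$ steps with probability $\frac12(1-1/s)^{t_0}$. For large $w$, every clause has such a TA with probability at least $1-\eta/4$. On both events, all votes are 0 up to time $t_0$, and Lemma 2 applies from then on. Eq. (5) is at most $\eta/2$ for $t=e^{\theta\varepsilon N/4}$ and large $N$.

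(c) Divide the clauses as evenly as possible among the three positive samples. In each clause, put the two literals true at its sample at height $N$, and exclude the other two. The deficits $g_i=T-v$ of the three samples are at least 1 and differ by at most 1. Hence $g_i\ge(g_1+g_2+g_3)/5$.

Until an included literal is dropped, the state is unsolved and no excluded literal rises. Below height $N$, an included literal of a clause assigned to sample $i$ has drift

$$\frac1{8T}\Bigl(g_i-\frac{g_1+g_2+g_3}{s}\Bigr)>0.$$

Apply Lemma 1 with $G=-h_j(\ell)$ and $g=N$, and take a union bound over the $2m$ included literals. ∎

**Remark 1.** In (a), all $m$ clauses remain attached to $x_1$, although $T$ of them would suffice. Blocking a sub-pattern therefore does not by itself release its surplus clauses. Part (c) shows that the condition $T\le\lfloor m/2\rfloor$ of [6] does not ensure polynomial time, so Theorem 1 needs some surplus of clauses for general $T$. We do not determine the least sufficient surplus, and the exponents in Theorem 1 are not optimized.

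### 5.3 The XOR Operator with Both Polarities

In the two-polarity TM [1], there are $M$ clauses of each polarity, and $v$ is the positive vote minus the negative vote. The formulas for $u_1$ and $u_2$ are unchanged. A selected negative clause receives Type I feedback on negative samples and Type II feedback on positive samples. For $M\ge2T$, this machine can represent XOR with votes $\pm T$.

**Theorem 5.** *Draw the four samples $(x_1,x_2,0)$ uniformly, with label $x_1\oplus x_2$. For all $M\ge1$, $T\ge2$ and $s>1$, there are $c>0$ and $t_0$ such that the following holds for large $N$. From the standard initialization, with probability at least $c$, the two-polarity TM has accuracy $1/2$ at every time from $t_0$ to $e^{cN}$.*

**Proof:** Let $R=\{x_1,\neg x_1,x_2,\neg x_2\}$. Consider an auxiliary process without clipping, in which clause values ignore $R$. Put $d_j=1-h_j(x_3)\ge0$. Clause $j$ is true exactly when $d_j\ge1$, and $d=(d_j)$ is a Markov chain that does not depend on $N$. We show that (1) $d$ returns quickly to 0, (2) the literals of $R$ lose height between returns, and (3) the real TM follows this process for exponentially long.

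Let $p$ and $q$ count the true clauses of positive and negative polarity, so $v=p-q$. Put $\alpha=(T-\bar v)/4T$ and $\beta=(T+\bar v)/4T$. Each $\ell\in R$ is true on half of each class. For a positive clause, the conditional mean changes are therefore

$$\mathbb E\Delta d_j=\frac\alpha s-\beta\,\mathbf 1[d_j\ge1],\qquad\mathbb E\Delta h_j(\ell)=-\frac\alpha s+\frac{\alpha+\beta}2\,\mathbf 1[d_j\ge1].\tag{7}$$

For a negative clause, $\alpha$ and $\beta$ are exchanged.

(1) With sums over the positive clauses, let $Y=\sum d_j$ and $V=\sum(d_j-Y/M)^2$. Let $I=\mathbf 1[p<M]$ and $J=\mathbf 1[p<M,\ \beta>0]$. If $p=M$, then $v\ge0$ and $\beta\ge1/4\ge\alpha$. If $\beta>0$, then $\beta\ge1/4T$. For suitable $c_1,c_2>0$, Eq. (7) thus gives

$$\mathbb E\Delta(Y^2)\le(-c_1+c_2I)Y+M^2,$$

$$\mathbb E\Delta V\le-2\beta\Bigl(1-\frac pM\Bigr)Y+M\le-\frac{JY}{2TM}+M.$$

Suppose that $I=1$ and $J=0$, so that $u_1=1$. With probability at least some $c_3>0$, a positive sample is drawn and all but one of the positive clauses with $d_j=0$ drop $x_3$. Then $p=M-1$ and $v\ge-1>-T$, so $J=1$. Consequently $\mathbb EI_t\le\mathbb EJ_t+\mathbb EJ_{t+1}/c_3$, and for every $L$,

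$$\sum_{t<L}\mathbb EI_t\le1+(1+1/c_3)\sum_{t<L}\mathbb EJ_t.$$

Let $\Phi=Y^2+\lambda V$ with $\lambda=2TMc_2(1+1/c_3)$, and fix $L\ge(c_2+1)/c_1$. Since $|Y_t-Y_0|\le ML$ for $t\le L$, summing the drifts gives

$$\mathbb E\Phi_L\le\Phi_0-Y_0+O(1)$$

from every state.

The function $\sqrt\Phi$ is a norm of the positive clauses' depth vector, and $Y\le\sqrt\Phi\le\sqrt{1+\lambda}\,Y$. So it has bounded increments. By Jensen's inequality, its $L$-step drift is below a negative constant when $Y_0$ is large. For small $\kappa>0$ and some $\vartheta<1$, it follows that

$$\mathbb Ee^{\kappa\sqrt{\Phi_L}}\le\vartheta e^{\kappa\sqrt{\Phi_0}}+O(1).$$

Adding the same inequality for the negative clauses gives a function $\Theta\ge1$ of $d$, with finite sublevel sets, such that $\mathbb E\Theta_L\le\vartheta\Theta_0+O(1)$.

For a countable chain, such a geometric drift condition implies an exponential moment for the return time to any state that is reachable from all states [12, Ch. 15]. The state $d=0$ has this property. Indeed, if $d\ne0$, then either $v\ge0$ and $p>0$, or $v<0$ and $q>0$. In either case, the sum of all depths decreases with positive probability. The chain can also remain at 0, so the same applies to the $L$-step chain.

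(2) Start at $d=0$ and cut the run into cycles at its visits to 0. The cycles are independent and identically distributed. Fix $\ell\in R$. Summing Eq. (7) over all $2M$ clauses gives

$$\sum_j\mathbb E\Delta\bigl(h_j(\ell)+d_j\bigr)=-\frac{v\bar v}{4T}\le0.$$

The inequality is strict when $v\ne0$, which happens in a cycle with positive probability. The depths have no net change over a cycle. By optional stopping, $\sum_jh_j(\ell)$ has a negative mean change per cycle.

The chain $d$ and Eq. (7) are symmetric under permuting clauses of one polarity and under exchanging the polarities. All clauses thus have the same mean change. The change $\xi$ of each $h_j(\ell)$ in a cycle therefore has negative mean. It is bounded in absolute value by the cycle length, so $\mathbb Ee^{\kappa'\xi}\le1$ for some $\kappa'>0$.

(3) Start the real TM with $d=0$ and all heights in $R$ at most $-r$. Using the same randomness, it has the same depths and attempted increments as the auxiliary process until a depth reaches $N$ or a literal of $R$ is included. Let $W_t$ be the total auxiliary increment of one TA of $R$. Its inclusion at time $t$ requires $W_t>r$, or $W_t-W_{t'}\ge N$ for some $t'<t$.

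By (2), $W_t\to-\infty$ almost surely. We can therefore fix $r$ so that, with probability at least $3/4$, the first possibility never occurs for any of the $8M$ TAs.

By (1), the first $t$ cycles are all shorter than $N/4$, except with probability $te^{-\Omega(N)}$. In that event no depth reaches $N$, and a rise of $N$ requires consecutive complete cycles with total change at least $N/2$. The maximal inequality for the supermartingale $e^{\kappa'\sum\xi}$ bounds the probability of this by $e^{-\kappa'N/2}$ per TA and starting cycle. Hence, for small $c>0$ and large $N$, all clauses are constant on the data for $e^{cN}$ steps with probability at least $1/2$.

Finally, the required starting state is reached from the standard initialization with a probability independent of $N>r$. Let all heights start at 0. Draw a negative sample and select exactly the positive clauses. Next draw a positive sample and select all clauses, with every $B_{j,\ell}=0$. Now all clauses include $x_3$ and $v=0$. Then draw $r+1$ samples of each label, select all clauses, and let $B_{j,\ell}=1$ exactly for $\ell\in R$. ∎

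## 6 Conclusions

For the positive-polarity TM on noise-free data, polynomially many clauses remove all local optima under every distribution exactly when no positive sample is enclosed by negative samples. Among fully specified operators, this leaves only OR, NOT-ALL-EQUAL and the 2-bit AND. The basic operators analysed in [4]–[6] are thus exceptional, and their behaviour does not extend even to $x_1\vee(x_2\wedge x_3)$. The two-polarity TM also has local optima, and a full classification for that architecture remains open.
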